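# A Short Proof of the Near-Optimal Error Bound for Online Principal Component Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oja's iteration estimates a principal component in one pass over the data. Li, Wang, Liu and Zhang proved that, for subgaussian samples and a uniformly random start, its error is within a logarithmic factor of the minimax rate. Their bound depends on the whole spectrum, and its leading constant does not depend on the failure probability. We give a short, self-contained proof of this theorem at full strength. It consists of one induction on the second moments of a linear recursion, followed by Chebyshev's inequality. The proof uses only fourth moments of the data and gives explicit constants.

**Keywords:** Principal component analysis, Oja's iteration, Stochastic approximation, Second moment method, Finite-sample analysis.

## 1 Introduction

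Principal component analysis (PCA) looks for the direction in which a random vector varies most. Suppose that $\boldsymbol X\in\mathbb R^d$, $d\ge2$, is centered and that $\boldsymbol\Sigma=\mathbb E[\boldsymbol X\boldsymbol X^\top]$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$. The principal component $\mathbf u^*$ is the maximizer, unique up to sign, of $\mathbf u^\top\boldsymbol\Sigma\mathbf u$ on the unit sphere. We wish to estimate it from independent copies $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(N)}$ of $\boldsymbol X$. For subgaussian data and large $N$, every estimator has worst-case mean squared sine error at least of order

$$\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\cdot\frac{d-1}{N};\tag{1.1}$$

see Vu & Lei (2013). The online method of Oja (1982) stores a single unit vector and updates it with a stepsize $\beta>0$:

$$\mathbf u^{(n)}=\frac{\mathbf u^{(n-1)}+\beta\boldsymbol X^{(n)}(\boldsymbol X^{(n)})^\top\mathbf u^{(n-1)}}{\|\mathbf u^{(n-1)}+\beta\boldsymbol X^{(n)}(\boldsymbol X^{(n)})^\top\mathbf u^{(n-1)}\|}.\tag{1.2}$$

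The main theorem of Li, Wang, Liu & Zhang (2018, Theorem 3) says that this iteration, started at random, attains a spectrum-dependent refinement of (1.1) up to a factor $\log N$. Its proof is long because a random start is almost orthogonal to $\mathbf u^*$. The iterate is followed first as it leaves the equator, and then by a separate argument as it settles near $\mathbf u^*$. Short analyses of (1.2) are known, but they give weaker bounds in this setting.

*Does the full theorem have a short proof?* We show that it does. After a suitable rescaling, the coordinate along $\mathbf u^*$ is a martingale that stays near $1$, and every other coordinate contracts to its own noise level. This description holds from the first step, so one argument covers the whole run.

### 1.1 Related Literature

Early finite-sample results for (1.2) are due to Balsubramani et al. (2013) and Shamir (2016). Near-optimal rates for bounded data were obtained by Jain et al. (2016), and for subspaces by Allen-Zhu & Li (2017) and Huang et al. (2021). The subgaussian analysis of Li et al. (2018) was extended to subspaces and sharpened by Liang et al. (2023), Liang (2023) and Xu & Li (2026).

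Several ideas in our proof come from earlier work. Jain et al. (2016) drop the normalization in (1.2) and apply moment bounds and Chebyshev's inequality to the resulting matrix product. Lunde et al. (2021) study the same product through a Hoeffding decomposition. Kumar & Sarkar (2024), whose method is the closest to ours, condition on the initial overlap with $\mathbf u^*$ and use linear moment recursions to compare the unnormalized iterate with $(1+\beta\lambda_1)^n$. Gu et al. (2026) show that second moments of the product suffice for a near-optimal gap-free rate. Closing a second-moment recursion by a kurtosis condition is a standard device for least-squares stochastic gradient descent (Bach & Moulines, 2013; Zou et al., 2021).

### 1.2 Our Contributions

- We prove the main theorem of Li et al. (2018) with the same stepsize, scaling conditions, success probability and dependence on the spectrum. The proof uses no stopping times, truncation of the samples, Taylor expansions, exponential concentration or matrix inequalities. To our knowledge it is the simplest proof of this theorem.

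- The new step is Proposition 1, a bound on each eigencoordinate that reproduces itself under one step of the iteration. It separates the noise level of the coordinate from the cost of the random start. The first gives the spectrum-dependent rate. The second decays geometrically, which keeps the failure probability out of the leading constant.

**Organization.** §2 states the results and compares the proof with earlier ones. §3 contains all proofs, and §4 concludes.

**Notations.** We write $\gamma_k=\lambda_1-\lambda_k$, $\gamma=\gamma_2$ and $\tau=\operatorname{tr}\boldsymbol\Sigma$, so that $\gamma\le\lambda_1\le\tau\le d\lambda_1$. The norm is Euclidean, logarithms are natural, and $\mathbb E[W;\mathcal A]=\mathbb E[W\mathbf 1_{\mathcal A}]$.

## 2 Main Results

Throughout, $\mathbf u^{(0)}$ is uniform on the unit sphere and independent of the samples, and $\mathbf u^{(n)}$ is given by (1.2).

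### 2.1 Distributional Assumptions

**Assumption 1** (Bounded kurtosis). There is $\kappa\ge1$ such that $\mathbb E(\mathbf v^\top\boldsymbol X)^4\le\kappa(\mathbf v^\top\boldsymbol\Sigma\mathbf v)^2$ for all $\mathbf v\in\mathbb R^d$.

**Assumption 2** (Eigengap). $\gamma>0$.

The subgaussian assumption of Li et al. (2018) is that $\boldsymbol X=\boldsymbol\Sigma^{1/2}\boldsymbol Z$, where $\boldsymbol Z$ is centered and isotropic and $(\mathbb E|\mathbf v^\top\boldsymbol Z|^p)^{1/p}\le\sqrt p\,\|\mathbf v\|$ for all $\mathbf v$ and all $p\ge1$. Taking $p=4$ and replacing $\mathbf v$ by $\boldsymbol\Sigma^{1/2}\mathbf v$ gives Assumption 1 with $\kappa=16$.

### 2.2 Convergence Results and Finite-Sample Analysis

We begin with a bound for a general stepsize.

**Theorem 1** (Convergence from a random start). Under Assumptions 1 and 2, suppose that $\delta\in(0,1)$, $\beta>0$ and $N\ge1$ satisfy

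$$\theta:=\frac{\kappa\beta\lambda_1\tau}{\gamma}\le\frac{\delta^2}{16},\qquad \kappa N\beta^2\lambda_1^2\le\frac{\delta}{24}.\tag{2.1}$$

Then there is an event $\mathcal A_*$ of probability at least $1-2\delta$ for which

$$\mathbb E\left[\tan^2\angle(\mathbf u^{(N)},\mathbf u^*);\mathcal A_*\right]\le8\kappa\beta\sum_{k=2}^d\frac{\lambda_1\lambda_k}{\gamma_k}+\frac{8d}{\delta}(1-\beta\gamma)^N.\tag{2.2}$$

For a sample size $N\ge2$, take the stepsize and rescaled quantities of Li et al. (2018),

$$\beta=\frac{2\log N}{\gamma N},\qquad\widehat\beta=\frac{\lambda_1^2\beta}{\gamma},\qquad N^*=\left\lceil\frac{2\log(1/\widehat\beta)}{-\log(1-\beta\gamma)}\right\rceil,\tag{2.3}$$

and put

$$\Gamma=\frac{\lambda_1}{\lambda_1-\lambda_2}\sum_{k=2}^d\frac{\lambda_k}{\lambda_1-\lambda_k}.$$

**Theorem 2** (Main Result: Finite-sample error bound). Suppose that Assumption 1 holds with $\kappa=16$ and that Assumption 2 holds. Fix any $C_0>0$ and set $b=1/(384\max\{1,C_0\})$. Choose $\beta$ by (2.3), and suppose that $\varepsilon\in(0,1/2)$ and $\delta>0$ satisfy

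$$d\,\widehat\beta^{\,1-2\varepsilon}\le b\delta^2,\qquad 4dN^*\exp\left(-C_0\widehat\beta^{-2\varepsilon}\right)\le\delta.\tag{2.4}$$

Then there is an event $\mathcal A_*$ of probability at least $1-2\delta$ for which

$$\mathbb E\left[\tan^2\angle(\mathbf u^{(N)},\mathbf u^*);\mathcal A_*\right]\le256\,\Gamma\,\frac{\log N}{N}+\frac1N.\tag{2.5}$$

In particular, if $\lambda_2>0$, the factor $C=256+(\Gamma\log N)^{-1}$ has the following properties.

(a) We have

$$\mathbb E\left[\tan^2\angle(\mathbf u^{(N)},\mathbf u^*);\mathcal A_*\right]\le C\cdot\frac{\lambda_1}{\lambda_1-\lambda_2}\sum_{k=2}^d\frac{\lambda_k}{\lambda_1-\lambda_k}\cdot\frac{\log N}{N},$$

and $C\to256$ as $d,N\to\infty$ whenever $d^{-1}\sum_{k\ge2}\lambda_k/(\lambda_1-\lambda_k)$ stays bounded away from $0$.

(b) We have

$$\mathbb E\left[\tan^2\angle(\mathbf u^{(N)},\mathbf u^*);\mathcal A_*\right]\le C\cdot\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\cdot\frac{(d-1)\log N}{N},$$

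and $C\to256$ as $d,N\to\infty$ whenever $\lambda_2/\lambda_1$ stays bounded away from $0$.

**Remarks.**

(i) Theorem 2 contains Theorem 3 of Li et al. (2018), where the data are subgaussian and $\varepsilon<1/8$. The conditions (2.4) are their (2.12) and (2.13), and their constants $b_3,C_5,C_6$ are our $b,256,C_0$. Part (b) matches the lower bound (1.1) up to a factor of order $\log N$.

(ii) The requirements $N\ge2$ and $\lambda_2>0$ are implicit in the original statement. For $N=1$ the stepsize is zero and $N^*$ is undefined. For $\lambda_2=0$ the rates in (a) and (b) vanish and the original factors are infinite. The bound (2.5) remains valid when $\lambda_2=0$.

(iii) On the way to their main theorem, Li et al. prove an exponentially small failure probability for a deterministic start (their Theorem 1). We neither use nor reprove that intermediate result.

### 2.3 Comparison with Existing Proofs

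(a) Li et al. (2018) follow the ratios of the eigencoordinates of $\mathbf u^{(n)}$, which obey a nonlinear recursion. They divide the sphere into two regions and use four stopping times, coupled truncated processes and a martingale Bernstein inequality. The proof takes four propositions and twenty-two lemmas.

(b) Liang et al. (2023), Liang (2023) and Xu & Li (2026) also work with the nonlinear recursion, using truncation and matrix martingale inequalities. They obtain results that we do not consider, including subspace estimation, removal of the logarithm by varying the stepsize, and Gaussian approximation.

(c) Jain et al. (2016) give a much shorter argument for bounded data, based on second and fourth moments of the matrix product. Gu et al. (2026) remove the boundedness and the fourth moments by an eigenvalue majorization argument. Both proofs treat the random start last, through a lemma that multiplies the error by $\delta^{-2}\log(1/\delta)$. Both also have $\mathcal V/\gamma^2$ in place of $\Gamma$, where $\mathcal V$ is the operator norm of $\mathbb E(\boldsymbol X\boldsymbol X^\top-\boldsymbol\Sigma)^2$.

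Their bounds therefore do not imply Theorem 2. For example, Gaussian data have $\mathcal V=\lambda_1\tau+\lambda_1^2$. For the spectrum $(1,\,1-1/d,\,1/2,\dots,1/2)$, the quantity $\mathcal V/\gamma^2$ has order $d^3$, while $\Gamma$ has order $d^2$.

(d) Kumar & Sarkar (2024) bound second and fourth moments of the entries of the unnormalized iterate in order to recover the support of a sparse $\mathbf u^*$. Their entrywise tail bounds are stated at constant confidence, which is then boosted by repeated runs. We need only second moments of the iterate, and we keep a separate bound for each eigendirection.

## 3 Proofs of Main Results

The argument is in §3.1. In §3.2 we substitute the stepsize (2.3).

### 3.1 Proof of Theorem 1

An orthogonal change of coordinates preserves the form of the iteration, the assumptions and the law of $\mathbf u^{(0)}$. We may therefore take $\boldsymbol\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\mathbf u^*=\mathbf e_1$. Then $\tan^2\angle(\mathbf u,\mathbf u^*)=\sum_{k\ge2}u_k^2/u_1^2$, which is unchanged when $\mathbf u$ is rescaled.

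Define

$$S=\frac{|\tan\angle(\mathbf u^{(0)},\mathbf u^*)|}{\sqrt{d-1}},\qquad\mathcal G=\{S\le1/\delta\},$$

and consider the linear recursion

$$\mathbf z^{(0)}=\frac{\mathbf u^{(0)}}{u_1^{(0)}}\mathbf 1_{\mathcal G},\qquad\mathbf z^{(n)}=\frac{\mathbf z^{(n-1)}+\beta\boldsymbol X^{(n)}(\boldsymbol X^{(n)})^\top\mathbf z^{(n-1)}}{1+\beta\lambda_1}.\tag{3.1}$$

On $\mathcal G$, we have $z_1^{(0)}=1$, and $\mathbf z^{(n)}$ is a nonzero multiple of $\mathbf u^{(n)}$. We track the quantities

$$m_k^{(n)}=\mathbb E\big(z_k^{(n)}\big)^2,\qquad q_n=\sum_{k=1}^d\lambda_km_k^{(n)},\qquad D_n=\mathbb E\big(z_1^{(n)}-z_1^{(0)}\big)^2.$$

The hypotheses of Theorem 1 are in force throughout this subsection.

**Lemma 1** (The start). We have $\mathbb P(\mathcal G^c)\le\delta$, and $m_k^{(0)}\le2/\delta$ for $k\ge2$.

*Proof.* The vector $\mathbf u^{(0)}$ has the law of $\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. Let $R^2$ be the average of $g_2^2,\dots,g_d^2$, with $R\ge0$. Since $g_1$ is independent of $R$ and has density at most $1/2$,

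$$\mathbb P(S>t)=\mathbb P(|g_1|<R/t)\le\mathbb E R/t\le1/t\qquad(t>0).$$

This gives the first claim. By symmetry among the coordinates $2,\dots,d$,

$$m_k^{(0)}=\mathbb E[S^2;\mathcal G]\le\int_0^{1/\delta}2t\,\mathbb P(S>t)\,dt\le2/\delta.\qquad\square$$

**Lemma 2** (One step). For $n\ge0$ and $k\ge2$,

$$m_1^{(n)}\le1+D_n,\qquad D_{n+1}\le D_n+\kappa\beta^2\lambda_1q_n,\tag{3.2}$$

$$m_k^{(n+1)}\le\left(1-\tfrac32\beta\gamma_k\right)m_k^{(n)}+\kappa\beta^2\lambda_kq_n.\tag{3.3}$$

*Proof.* Condition on $\mathbf u^{(0)}$ and the first $n$ samples, and write $\mathbf z=\mathbf z^{(n)}$. For each $k\ge1$, the conditional mean of $z_k^{(n+1)}$ is $\rho_kz_k$, where $\rho_k=(1+\beta\lambda_k)/(1+\beta\lambda_1)$. By Cauchy–Schwarz and Assumption 1, its conditional variance is at most

$$\beta^2\,\mathbb E_{\boldsymbol X}\left[X_k^2(\boldsymbol X^\top\mathbf z)^2\right]\le\kappa\beta^2\lambda_k\,\mathbf z^\top\boldsymbol\Sigma\mathbf z.$$

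The right side has expectation $\kappa\beta^2\lambda_kq_n$. In particular, all second moments are finite, by induction on $n$.

Since $\rho_1=1$, the sequence $z_1^{(n)}$ is a martingale started at $\mathbf 1_{\mathcal G}$. Its increments are orthogonal to each other and to its initial value, which gives (3.2).

For $k\ge2$ we obtain $m_k^{(n+1)}\le\rho_k^2m_k^{(n)}+\kappa\beta^2\lambda_kq_n$. This implies (3.3), because $\beta\lambda_1\le\theta\le1/16$ and hence

$$1-\rho_k^2=\beta\gamma_k\,\frac{2+\beta\lambda_1+\beta\lambda_k}{(1+\beta\lambda_1)^2}\ge\tfrac32\beta\gamma_k.\qquad\square$$

We bound $m_k^{(n)}$ by the sum of a noise level and a transient term:

$$h_k=\frac{2\kappa\beta\lambda_1\lambda_k}{\gamma_k},\qquad a_n=\frac2\delta(1-\beta\gamma)^n.$$

Here $h_k$ is the fixed point of the recursion (3.3) when $q_n$ is replaced by $3\lambda_1$.

**Proposition 1.** For $0\le n\le N$,

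$$D_n\le\delta/4\qquad\text{and}\qquad m_k^{(n)}\le h_k+a_n\quad(k\ge2).\tag{3.4}$$

*Proof.* For $n=0$, use $D_0=0$ and Lemma 1. Suppose that $n<N$ and that (3.4) holds at all times $i\le n$. At these times $m_1^{(i)}\le2$ by (3.2). Also $\sum_{k\ge2}\lambda_kh_k\le\tau\cdot2\kappa\beta\lambda_1^2/\gamma=2\theta\lambda_1\le\lambda_1$. Therefore

$$q_i\le3\lambda_1+\tau a_i\qquad(i\le n).\tag{3.5}$$

For the first coordinate, sum (3.2) and use (3.5), the identity $\sum_{i\ge0}a_i=2/(\delta\beta\gamma)$, and (2.1):

$$D_{n+1}\le\kappa\beta^2\lambda_1\sum_{i=0}^nq_i\le3\kappa N\beta^2\lambda_1^2+\frac{2\theta}{\delta}\le\frac\delta8+\frac\delta8.$$

For $k\ge2$, insert (3.4) and (3.5) into (3.3):

$$m_k^{(n+1)}\le\Big[\left(1-\tfrac32\beta\gamma_k\right)h_k+3\kappa\beta^2\lambda_1\lambda_k\Big]+\Big[1-\tfrac32\beta\gamma_k+\kappa\beta^2\lambda_k\tau\Big]a_n.$$

The first bracket equals $h_k$. The second is at most $1-\beta\gamma$, since $\gamma_k\ge\gamma$ and $\kappa\beta^2\lambda_k\tau\le\theta\beta\gamma\le\beta\gamma/2$. Thus $m_k^{(n+1)}\le h_k+a_{n+1}$. $\square$

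*Proof of Theorem 1.* Let

$$\mathcal A_*=\mathcal G\cap\left\{\big|z_1^{(N)}-z_1^{(0)}\big|\le1/2\right\}.$$

By Lemma 1, Chebyshev's inequality and Proposition 1, $\mathbb P(\mathcal A_*^c)\le\delta+4D_N\le2\delta$. On $\mathcal A_*$, the vector $\mathbf z^{(N)}$ is a multiple of $\mathbf u^{(N)}$ with $z_1^{(N)}\ge1/2$. Hence

$$\mathbb E\left[\tan^2\angle(\mathbf u^{(N)},\mathbf u^*);\mathcal A_*\right]\le4\sum_{k=2}^dm_k^{(N)}\le4\sum_{k=2}^dh_k+4d\,a_N,$$

which is (2.2). $\square$

### 3.2 Proof of Theorem 2

We may assume $\delta<1/2$, since otherwise the empty event works. We first check the two conditions in (2.1).

The first inequality in (2.4) forces $\widehat\beta<1$, so $d\widehat\beta\le d\widehat\beta^{\,1-2\varepsilon}\le b\delta^2$. As $\kappa=16$ and $\tau\le d\lambda_1$,

$$\theta\le16d\widehat\beta\le16b\delta^2\le\delta^2/16.$$

Next, $\beta\gamma\le\widehat\beta\le1/384$, so $\log(1/\widehat\beta)\ge1$ and $-\log(1-\beta\gamma)\le2\beta\gamma$. It follows that

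$$N^*\ge\frac1{\beta\gamma}=\frac{N}{2\log N}\ge\frac{\sqrt N}{2}.$$

The second inequality in (2.4) now gives $\log N\le2C_0\widehat\beta^{-2\varepsilon}$. Using $d\ge2$ and $\delta<1/2$, we get

$$\kappa N\beta^2\lambda_1^2=32\,\widehat\beta\log N\le64C_0\widehat\beta^{\,1-2\varepsilon}\le\frac{64C_0b\delta^2}{d}\le\frac{\delta}{24}.$$

Theorem 1 therefore applies. The first term of (2.2) equals $256\,\Gamma\log N/N$. For the second, note that $(1-\beta\gamma)^N\le N^{-2}$ and $1/N\le\beta\gamma\le\widehat\beta$, so

$$\frac{8d}{\delta}(1-\beta\gamma)^N\le\frac{8d\widehat\beta}{\delta N}\le\frac{8b\delta}{N}\le\frac1N.$$

This proves (2.5), which for $\lambda_2>0$ is the inequality in (a). The inequality in (b) follows from $\lambda_k/\gamma_k\le\lambda_2/\gamma$.

Finally, $\Gamma\ge\sum_{k\ge2}\lambda_k/\gamma_k\ge\lambda_2/\lambda_1$. Under the scaling condition of either (a) or (b), $\Gamma$ stays bounded away from $0$, so $C=256+(\Gamma\log N)^{-1}\to256$. $\square$

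## 4 Summary

The near-optimal error bound of Li, Wang, Liu and Zhang follows from a second-moment calculation. Dividing the unnormalized iterate by the conditional mean of its first coordinate, given the start, turns that coordinate into a martingale. One induction then shows that the martingale moves little and that each remaining coordinate decays to its noise level. The argument relies on the denominator of the tangent being a scalar. For principal subspaces the denominator is a matrix, and we leave open whether an equally short proof exists there.
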